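# A Short Convergence Proof for Two Decomposition Methods for a Class of Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sui and Liu introduced two decomposition methods, IDM-I and IDM-II, for solvable, continuous, monotone variational inequalities with a linear constraint $Ax=b$. We prove the global convergence of both by one short chain of inequalities. The proximal matrix $R$ and the penalty matrix $H$ must make $R-\frac14A^\top HA$ positive definite. This condition is weaker than the one used in the original proof, and it is necessary for convergence on all such problems. With its printed step length, IDM-II also needs $\gamma\lambda_{\max}(M)<2$, where $\gamma$ is the relaxation factor and $M=\mathrm{diag}(R,H^{-1})$. An example shows that its convergence theorem is false without this bound. The bound is not needed if IDM-II uses the step length of IDM-I.

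**Keywords:** Variational inequality; Decomposition method; Fejér monotonicity; Global convergence.

**AMS Subject Classification:** 90C25, 90C30, 90C33

## 1 Introduction

Let $\mathcal X\subset\mathbb R^n$ be closed and convex, $f:\mathcal X\to\mathbb R^n$, $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$. With $S=\{x\in\mathcal X\mid Ax=b\}$, the problem VI$(f,S)$ asks for $x^*\in S$ satisfying

$$(x-x^*)^\top f(x^*)\ge0,\qquad\forall x\in S. \tag{1}$$

We work with its multiplier form VI$(F,\mathcal U)$, which asks for $u^*\in\mathcal U$ satisfying

$$(u-u^*)^\top F(u^*)\ge0,\qquad\forall u\in\mathcal U, \tag{2}$$

where

$$u=\begin{pmatrix}x\\y\end{pmatrix},\qquad F(u)=\begin{pmatrix}f(x)-A^\top y\\Ax-b\end{pmatrix},\qquad\mathcal U=\mathcal X\times\mathbb R^m.$$

Sui and Liu [1] modified the method of Gabay and Mercier [2] as follows. Fix symmetric positive definite matrices $R$ and $H$. From $u^k=(x^k,y^k)$, compute $\tilde u^k=(\tilde x^k,\tilde y^k)\in\mathcal U$ by

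$$(x'-\tilde x^k)^\top\big\{f(\tilde x^k)-A^\top[y^k-H(Ax^k-b)]+R(\tilde x^k-x^k)\big\}\ge0,\qquad\forall x'\in\mathcal X, \tag{3}$$

$$\tilde y^k=y^k-H(A\tilde x^k-b). \tag{4}$$

IDM-I then takes a projected step along $-d_1^k$, and IDM-II takes one along $-d_2^k$. With $M=\mathrm{diag}(R,H^{-1})$, these directions are

$$d_1^k=M(u^k-\tilde u^k),\qquad d_2^k=F(\tilde u^k)+\begin{pmatrix}A^\top HA(x^k-\tilde x^k)\\0\end{pmatrix}. \tag{5}$$

The main result of [1], Theorems 3.3 and 3.4 there, asserts that the iterates of each method are bounded and converge to a solution of (2). Its statement needs two corrections.

First, the analysis of both methods in [1] uses

$$R\succ\tfrac12A^\top A,\qquad H^{-1}\succ\tfrac12I, \tag{6}$$

although (6) is listed only for IDM-II. We assume just

$$R\succ\tfrac14A^\top HA. \tag{7}$$

This follows from (6), which gives $H\prec2I$. Whenever (7) fails, both methods fail on some problem (Example 4.1).

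Second, the last line of [1, (42)] has $\|u^k-\tilde u^k\|_M^2$ where expanding the square gives $\|M(u^k-\tilde u^k)\|^2$. The step length of IDM-II inherits this discrepancy, and the method can diverge under (6) (Example 4.2). We prove convergence for the printed step length when $\gamma\lambda_{\max}(M)<2$, and for the corrected step length without this restriction.

The ideas we use come from the literature on contraction methods.

- Evaluating the auxiliary multiplier at the old primal iterate is a device of He and Yuan [3, 4]. Condition (7) is their positivity requirement on the prediction matrix, written out for (3)–(4).
- Pairs of directions with a common step length are studied in common frameworks by He, Wang and Yang [5], He, Liao and Wang [6], and Cai, Gu and He [7]. This is the closest earlier work. The completion of the square in (18) below belongs to it; see also [8, Lemma 3.3].
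- Apart from its final projection onto $\mathcal U$, IDM-I is a hyperplane projection method of the kind treated by Solodov and Svaiter [9], Giselsson [10], and Bùi and Combettes [11]. Like [11], we measure progress by the distance to the hyperplane. The iterations in [10, Theorem 2] and [11, Theorem 4.2] contain neither the projection onto $\mathcal U$ nor the direction $d_2^k$.

Our simplification lies in how these ideas are combined. After the change of multiplier, $d_2^k$ is a value of $F$, and the numerator of both step lengths is a single inner product. One two-sided inequality, read at the new iterate and at a solution, then handles both methods without a case distinction. This replaces the two descent lemmas, two progress estimates and two step length bounds of [1]. We never need to show that either direction is a descent direction, and we use no abstract convergence theorem or theory of maximal monotone operators.

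Section 2 records two elementary facts, and Section 3 contains the proof. Section 4 gives the two examples, which the proof does not use. Section 5 concludes.

## 2 Preliminaries

The norm $\|\cdot\|$ is Euclidean, and $\|a\|_G^2=a^\top Ga$. We write $G\succ G'$ when $G-G'$ is positive definite. The projection $p=P_{\mathcal U}[a]$ minimizes $\|a-\cdot\|^2$ over $\mathcal U$, and its optimality condition is

$$(p-z)^\top(a-p)\ge0,\qquad\forall z\in\mathcal U. \tag{8}$$

**Assumptions.** As in [1], the following hold throughout.

- The map $f$ is continuous and monotone on $\mathcal X$. Monotone means that $(x-x')^\top(f(x)-f(x'))\ge0$ for all $x,x'\in\mathcal X$.
- The solution set $\mathcal U^*$ of (2) is nonempty.

The terms involving $A$ cancel in $(u-u')^\top(F(u)-F(u'))$, so $F$ is monotone too. Consequently

$$(z-w)^\top F(w)\le(z-w)^\top F(z)\le0,\qquad\forall w\in\mathcal U,\ z\in\mathcal U^*. \tag{9}$$

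## 3 Algorithm and global convergence

Write $e^k=(e_x^k,e_y^k)=u^k-\tilde u^k$, and define as in [1]

$$\Phi_k=\|e^k\|_M^2+(e_y^k)^\top Ae_x^k, \tag{10}$$

$$\alpha_k^1=\frac{\Phi_k}{\|d_1^k\|^2},\qquad\alpha_k^2=\frac{\Phi_k}{\|e^k\|_M^2}. \tag{11}$$

**The methods IDM-I ($i=1$) and IDM-II ($i=2$)**

**Step 0.** Pick $u^0\in\mathcal U$ and $\gamma\in(0,2)$, and let $k=0$.

**Step 1.** Obtain $\tilde u^k$ from (3)–(4).

**Step 2.** Stop if $e^k=0$.

**Step 3.** Put $u^{k+1}=P_{\mathcal U}[u^k-\gamma\alpha_k^id_i^k]$, increase $k$ by one and return to Step 1.

Step 1 is well defined because a variational inequality with a continuous, strongly monotone map on a nonempty closed convex set has exactly one solution [12, Theorem 2.3.3]. If $e^k=0$, then (3)–(4) say that $u^k\in\mathcal U^*$, so only infinite sequences need attention. In [1], $\gamma\in[1,2)$ and the stopping test is $\|e^k\|<\varepsilon$. We show that $e^k\to0$, so that test is eventually met.

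**Remark 3.1.** Both methods have the form

$$u^{k+1}=P_{\mathcal U}[u^k-t_kg^k],\qquad g^k\in\{d_1^k,d_2^k\},\qquad t_k=\gamma_k\frac{\Phi_k}{\|d_1^k\|^2}. \tag{12}$$

The step $\gamma\alpha_k^1$ corresponds to $\gamma_k=\gamma$. The step $\gamma\alpha_k^2$ corresponds to $\gamma_k=\gamma\|Me^k\|^2/\|e^k\|_M^2$, which lies in $[\gamma\lambda_{\min}(M),\gamma\lambda_{\max}(M)]$.

We pair $\tilde x^k$ with the multiplier that appears in (3):

$$w^k=\big(\tilde x^k,\ y^k-H(Ax^k-b)\big)\in\mathcal U.$$

The index $k$ is dropped when only one iteration is involved.

**Lemma 3.1.** At every iteration,

$$d_2=F(w),\qquad\Phi=(u-w)^\top d_1, \tag{13}$$

$$(v-w)^\top d_1\le(v-w)^\top F(w),\qquad\forall v\in\mathcal U. \tag{14}$$

If (7) holds, there is also a constant $c>0$, independent of $k$, such that

$$\Phi\ge c\,\|e\|\,\|d_1\|. \tag{15}$$

**Proof.** By (4), $w=\tilde u-(0,HAe_x)$. Hence

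$$F(w)=F(\tilde u)+(A^\top HAe_x,0)=d_2,\qquad (u-w)^\top d_1=e^\top Me+(HAe_x)^\top H^{-1}e_y=\Phi.$$

Also by (4), $d_1=(Re_x,A\tilde x-b)$. So the first block of $F(w)-d_1$ is the vector in braces in (3), and its second block is zero. Thus (14) is (3).

Finally,

$$\Phi=e_x^\top\big(R-\tfrac14A^\top HA\big)e_x+\big\|e_y+\tfrac12HAe_x\big\|_{H^{-1}}^2$$

is a positive definite quadratic form in $e$ under (7). Since $\|d_1\|\le\lambda_{\max}(M)\|e\|$, this gives (15). ∎

**Theorem 3.1.** Suppose that the Assumptions and (7) hold. Let $\{u^k\}$ be an infinite sequence generated by (3), (4) and (12), with $\gamma_k\in[\delta,2-\delta]$ for some $\delta>0$. Then:

1. The sequence $\{u^k\}$ is bounded, and $e^k\to0$.
2. The sequence $\{u^k\}$ converges to a point of $\mathcal U^*$.

**Proof.** (1) Fix $z\in\mathcal U^*$ and write $p=u^{k+1}$. By (15), $t>0$. Since $g$ is either $d_1$ or $F(w)$, (14) gives

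$$(v-w)^\top d_1\le(v-w)^\top g\le(v-w)^\top F(w),\qquad\forall v\in\mathcal U. \tag{16}$$

The right inequality at $v=z$, together with (9), gives $(z-w)^\top g\le0$. Combining this with the left inequality at $v=p$, we get

$$(p-z)^\top g\ge(p-w)^\top g\ge(p-w)^\top d_1. \tag{17}$$

Therefore

$$\begin{aligned}
\|u-z\|^2-\|p-z\|^2&=\|u-p\|^2+2(p-z)^\top(u-p)\\
&\ge\|u-p\|^2+2t\,(p-z)^\top g&&\text{by (8)}\\
&\ge\|u-p\|^2+2t\,(p-w)^\top d_1&&\text{by (17)}\\
&=\|u-p-td_1\|^2+2t\Phi-t^2\|d_1\|^2&&\text{by (13)}\\
&\ge\gamma_k(2-\gamma_k)\,\Phi^2/\|d_1\|^2&&\text{by (12)}\\
&\ge\delta^2c^2\|e\|^2&&\text{by (15).}
\end{aligned} \tag{18}$$

So $\|u^k-z\|$ is nonincreasing for every $z\in\mathcal U^*$, and $\sum_k\|e^k\|^2<\infty$. This proves part 1.

(2) Let $\bar u\in\mathcal U$ be the limit of a subsequence of $\{u^k\}$. Both $d_1^k$ and $u^k-w^k$ are fixed linear functions of $e^k$, so they tend to zero. Taking the limit in (14) along the subsequence gives $(v-\bar u)^\top F(\bar u)\ge0$ for all $v\in\mathcal U$, that is, $\bar u\in\mathcal U^*$. By (18) with $z=\bar u$, the sequence $\|u^k-\bar u\|$ is nonincreasing. It has a subsequence tending to zero, so $u^k\to\bar u$. ∎

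Remark 3.1 now gives the two convergence theorems of [1] in their corrected form.

**Corollary 3.1.** Suppose that the Assumptions hold, that $\gamma\in(0,2)$, and that (7) holds, as it does under (6). Then any infinite sequence generated by one of the following methods is bounded and converges to a point of $\mathcal U^*$:

- (a) IDM-I;
- (b) IDM-II, provided that $\gamma\lambda_{\max}(M)<2$;
- (c) IDM-II with $\alpha_k^2$ replaced by $\alpha_k^1$.

**Remark 3.2.** The faulty step in [1, (42)] can be read as the inequality $\|Me\|^2\le\|e\|_M^2$, which holds for all $e$ exactly when $\lambda_{\max}(M)\le1$. Part (b) contains that whole range. Part (c) is the method that results from correcting the step.

## 4 Examples

The first example shows that (7) cannot be relaxed for any choice of $A$, $R$ and $H$.

**Example 4.1.** Suppose that (7) fails. Then some $\xi\ne0$ satisfies $\|\xi\|_R^2\le\frac14\|A\xi\|_H^2$. Hence $A\xi\ne0$, and

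$$\|\xi\|_R^2=s(1-s)\|A\xi\|_H^2\qquad\text{for some }s\in(0,\tfrac12].$$

Take $\mathcal X=\mathbb R^n$, $b=0$ and

$$f(x)=x+q,\qquad q=s\xi+R\xi-(1-s)A^\top HA\xi.$$

Decomposing $q=-x^*+A^\top y^*$ with $Ax^*=0$ gives a zero of $F$, so the Assumptions hold.

Start from $u^0=((1-s)\xi,0)$, which is not a solution because $Ax^0\ne0$. Then (3) gives $\tilde x^0=-s\xi$, so $e^0=(\xi,-sHA\xi)\ne0$ and

$$\Phi_0=\|\xi\|_R^2-s(1-s)\|A\xi\|_H^2=0.$$

Both step lengths vanish, and both methods stay at $u^0$ forever.

The second example shows that Theorem 3.4 of [1] is false as printed, and that the constant $2$ in Corollary 3.1(b) is the best possible.

**Example 4.2.** Let $\gamma\in(0,2)$ and $r\ge2/\gamma$. Take

$$n=m=1,\quad\mathcal X=\mathbb R,\quad f=0,\quad A=1,\quad b=0,\quad R=r,\quad H=1/r.$$

Then (6) holds and $M=rI$. Also $F(x,y)=(-y,x)$, so $\mathcal U^*=\{0\}$.

Since $\mathcal U=\mathbb R^2$, (13) and (14) give $d_1=d_2=F(w)$. As $w^\top F(w)=0$, we have $\Phi=u^\top d_1$. IDM-II is (12) with $\gamma_k=\gamma r$, so

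$$\|u^{k+1}\|^2=\|u^k\|^2+\gamma r(\gamma r-2)\frac{\Phi_k^2}{\|d_1^k\|^2}\ge\|u^k\|^2.$$

Thus no sequence with $u^0\ne0$ converges to the solution.

Here $e$ is a linear function of $u$ that vanishes only at the solution $0$, so $\|e^k\|\ge\kappa\|u^k\|$ for some $\kappa>0$. The test $\|e^k\|<\varepsilon$ is therefore never met when $\varepsilon\le\kappa\|u^0\|$. If $\gamma r>2$, then (15) shows that $\|u^k\|$ grows geometrically.

## 5 Conclusions

The convergence of both methods follows from the two-sided inequality (16) and the single estimate (18). For IDM-I, the proof covers exactly those matrices $A$, $R$, $H$ for which the convergence theorem is true. The same holds for IDM-II with the corrected step length. For the printed step length we also require $\gamma\lambda_{\max}(M)<2$, and the constant in this bound cannot be increased.
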